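# Online Quantum State Learning Requires Exponentially Many Qubits of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In online quantum state learning, a learner predicts the acceptance probabilities of a sequence of measurements on an unknown $n$-qubit state. Chen and Wang (2020) proposed to exploit the rank $M$ of the measurements and to run the learner on a small quantum device. We show that the rank determines whether a small device can suffice. A learner that keeps at most $cM^{1/9}$ qubits between rounds has linear regret at every horizon and does essentially no better than a constant prediction. This holds for a pure state, i.i.d. projective measurements, exact feedback and unlimited computation. General measurements therefore require $2^{\Omega(n)}$ qubits, although $O(n)$ qubits encoding the state suffice for any single prediction. Since $O(M\log M)$ bits are enough at constant accuracy, the memory complexity is $M^{\Theta(1)}$. The lower bound survives arbitrary quantum advice. As a consequence, one-pass shadow tomography of $T$ observables with $\mathrm{poly}(n)$ memory needs $\lfloor T/\mathrm{poly}(n)\rfloor$ copies, whereas $\mathrm{poly}(n,\log T)$ copies suffice with unrestricted memory.

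## 1 Introduction

An $n$-qubit state has exponentially many parameters, but predicting measurements on it takes little data. Shadow tomography estimates $T$ acceptance probabilities from $\mathrm{poly}(n,\log T)$ copies [Aar18], even when the measurements arrive one at a time [COPW26]. In the online model of Aaronson et al. [ACH+18], the learner receives feedback instead of copies and achieves regret $O(\sqrt{nT})$.

The online learners store either a $2^n\times2^n$ matrix or the past measurements. Chen and Wang [CW20] took two steps towards a more practical learner. They proved a regret bound $O(\sqrt{MT})$ for measurements of rank at most $M$, and they gave a variational circuit that prepares each prediction on a quantum device. Bansal and Liu [BL26] have since shown that the optimal regret is $\Theta(\sqrt{T\log(1+M)})$. The circuit of [CW20], however, still consults the sum of all past gradients. Since the unknown state itself fits in $n$ qubits, one may hope that the entire learner fits in $\mathrm{poly}(n)$ qubits.

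Existing lower bounds leave this possibility open.

- First, the exponential bounds concern classical memory. A classical message that allows one prediction needs $\Omega(2^{n/2})$ bits [GKK+07, GS19]. A classical learner also needs exponential memory if the adversary sees its predicted matrix [GLWZ25]. A quantum message for one prediction needs only $O(n)$ qubits. The shadow tomography bounds of [CCHL21] concern quantum memories smaller than the state.
- Second, the bounds for fully quantum memory concern other tasks. Hamoudi et al. [HMVW26] prove a memory–sample trade-off for parities, which are learnable in small memory given enough samples. Gilboa, Jain and McClean [GJM24] and Voronova [Vor26] show that quantum messages are *consumed* by Hidden Matching queries, whose answers reveal fresh information. Accurate expectation values need not reveal fresh information, and [GJM24] observes that shadow tomography prevents consumption for a receiver with unrestricted memory. Moreover, a stream can replenish a consumed state [Vor26].

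We show that no such learner exists.

- For rank-$M$ measurements, sublinear regret requires $\Omega(M^{1/9})$ qubits, however many rounds are played. This holds in the realizable i.i.d. case. Taking $M=2^{n-1}$ gives $\Omega(2^{n/9})$. (Section 3)
- In the same range, *every* $S$-qubit encoding of the state is used up after $O(S^3)$ predictions. This gives a memory–copy trade-off for one-pass shadow tomography. (Section 3)
- For comparison, standard sketching and gradient descent achieve any constant average regret with $O(M\log M)$ bits. Thus polynomial memory suffices if and only if the rank is polynomial. (Section 4)

## 2 Preliminaries and Problem Description

**States and measurements.** A state is a positive semidefinite matrix of trace one. A two-outcome measurement is a matrix $0\le E\le I$, and it accepts $\rho$ with probability $\operatorname{Tr}E\rho$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms. For real vectors, subspaces, projectors and isometries, "uniform" refers to the orthogonally invariant distribution. All maps are assumed measurable.

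**Fidelity.** For $\alpha,\beta\ge0$, not necessarily normalized, let
$$F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1,\qquad B(\alpha,\beta)^2=\operatorname{Tr}\alpha+\operatorname{Tr}\beta-2F(\alpha,\beta).$$
For random matrices, put $\mathsf d(\alpha,\beta)=(\mathbb E B(\alpha,\beta)^2)^{1/2}$. We use the following standard facts (see [Wat18] for background).

**(F1)** Both $B$ and $\mathsf d$ satisfy the triangle inequality. The function $B^2$ is jointly convex, additive over direct sums and non-increasing under channels. If $\operatorname{Tr}\beta\le1$, then $|F(\alpha,\beta)-F(\alpha',\beta)|\le B(\alpha,\alpha')$. For states, $\frac12\|\alpha-\beta\|_1\le B(\alpha,\beta)$ and $\|\sqrt\alpha-\sqrt\beta\|_2^2\le2B(\alpha,\beta)^2$.

**(F2)** $F(\alpha,\beta)$ is the maximum of $\operatorname{Re}\operatorname{Tr}X$ subject to $\begin{pmatrix}\alpha&X\\X^\dagger&\beta\end{pmatrix}\ge0$. The polar decomposition gives a maximizer $X=\sqrt\alpha\,U\sqrt\beta$ with $U$ a contraction.

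**Entropy.** Let $D(\alpha\|\beta)=\operatorname{Tr}\alpha(\ln\alpha-\ln\beta)$. For a bounded random $\alpha\ge0$, let $\chi(\alpha)=\mathbb E D(\alpha\|\mathbb E\alpha)$. If $\alpha$ is the state of an $N$-dimensional register $Q$ given a classical variable $x$, then $\chi(\alpha)=I(x;Q)\le\ln N$.

**(F3)** The quantity $\chi$ is additive over direct sums and non-increasing under channels, and $\mathsf d(\alpha,\mathbb E\alpha)^2\le\chi(\alpha)$. For independent $g_1,\dots,g_k$, the chain rule and joint convexity of $D$ give $\sum_i\chi(\mathbb E[\alpha\mid g_i])\le\chi(\alpha)$.

**(F4)** Suppose two families of states of $Q$, indexed by classical variables $(x,Z)$, are within $h\le1/2$ in the distance $\mathsf d$. By the Fannes–Audenaert inequality [Aud07], their values of $I(x;Q\mid Z)$ differ by at most $2(h\ln N+H_2(h))$, where $H_2$ is the binary entropy.

**(F5)** (Universal recovery [JRS+18], following [FR15].) For every state $\beta$ and channel $\mathcal T$ there is a channel $\mathcal R$ such that, for all states $\alpha$ supported in the support of $\beta$,
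$$-2\ln F(\alpha,\mathcal R\mathcal T\alpha)\le D(\alpha\|\beta)-D(\mathcal T\alpha\|\mathcal T\beta).$$
The left side is at least $B(\alpha,\mathcal R\mathcal T\alpha)^2$.

**Online learning with bounded memory.** In round $t$, the learner receives a complete classical description of $E_t$ and outputs $y_t\in[0,1]$. It then receives feedback $b_t$ and suffers loss $\ell(y_t,b_t)$, which is convex and $L$-Lipschitz in its first argument. Examples are the $L_1$ loss $|y-b|$ and the $L_2$ loss $(y-b)^2$. The adversary is oblivious, and
$$\operatorname{Reg}_T=\sum_{t=1}^T\ell(y_t,b_t)-\min_\omega\sum_{t=1}^T\ell(\operatorname{Tr}E_t\omega,b_t),$$
where $\omega$ ranges over $n$-qubit states.

A learner has *$S$ qubits of memory* if everything it carries between rounds, classical or quantum, fits in $S$ qubits. Within a round it may use any quantum operations and any amount of workspace. The round number and a public random string are free. A learner *with advice* may start in a memory state that depends arbitrarily on the unknown state.

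This model includes learners that announce or physically prepare a state $\omega_t$, as in [CW20]. Measuring $E_t$ on $\omega_t$ gives a bit $y_t$ of mean $\operatorname{Tr}E_t\omega_t$, and our regret bounds use only conditional means.

## 3 Learning with bounded quantum memory

### 3.1 Hard instance and results

Let $2M\le2^n$, and regard $\mathbb R^{2M}$ as part of the $n$-qubit space. The instance $\mathcal H(M,K)$ draws a uniform unit vector $\psi\in\mathbb R^{2M}$ once. Each round is then generated independently as follows.

1. Draw $p$ uniformly from $\{1/K,\dots,(K-1)/K\}$, and draw a uniform unit vector $\phi\perp\psi$.
2. Set $u=\sqrt p\,\psi+\sqrt{1-p}\,\phi$ and $E=uu^{\mathsf T}+E'$, where $E'$ is a uniform projector of rank $M-1$ on $\{\psi,\phi\}^\perp$.
3. Present $E$, and give the feedback $b=p$.

Thus $E$ is a projector of rank $M$, and
$$E\psi=p\psi+\sqrt{p(1-p)}\,\phi .$$
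The feedback is the exact acceptance probability. Given $p$, the pair $(\psi,E)$ has the unique orthogonally invariant law with $\psi^{\mathsf T}E\psi=p$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and a choice $K=K(M,\varepsilon)$ with the following property. On $\mathcal H(M,K)$, every learner with $1\le S\le cM^{1/9}$ qubits of memory satisfies, for every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\ell(y_t,p_t)\ \ge\ \min_{y\in[0,1]}\mathbb E\,\ell(y,p)-L\varepsilon. \tag{1}$$
*In particular, for an absolute constant $c$, its expected regret is at least $0.24\,T$ for the $L_1$ loss and at least $0.08\,T$ for the $L_2$ loss.*

We prove a stronger statement: the mean prediction hardly depends on the correct answer. Define
$$\operatorname{osc}_t=\max_{p,p'}\big|\mathbb E[y_t\mid p_t=p]-\mathbb E[y_t\mid p_t=p']\big|.$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is an integer $C$ with the following property. Let $S\ge C$, $M\ge CS^9$, $T\ge CS^3$ and $K=\lceil4(S+1)/\varepsilon\rceil$. On $\mathcal H(M,K)$, every learner with $S$ qubits of memory and arbitrary advice satisfies*
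$$\frac1T\sum_{t=1}^T\operatorname{osc}_t\le\varepsilon,$$
*and hence also (1).*

In *one-pass shadow tomography*, an algorithm sees $E_1,\dots,E_T$ once each and estimates $\operatorname{Tr}E_t\rho$ on arrival. It may request copies of $\rho$ at any time, by adaptive classical decisions.

**Corollary 3.** *There is an absolute constant $C$ such that the following holds when $S\ge C$ and $2^{n-1}\ge CS^9$. Suppose a one-pass shadow tomography algorithm with $S$ qubits of memory guarantees $\mathbb E|y_t-\operatorname{Tr}E_t\rho|\le1/5$ for all inputs and all $t$. Then on some input it requests at least $\frac1{25}\lfloor T/(CS^3)\rfloor$ copies in expectation, even if it also has advice and exact feedback.*

With $\mathrm{poly}(n)$ memory, therefore, measuring fresh copies for each observable is optimal up to a $\mathrm{poly}(n)$ factor.

**Remark 1.** The obstruction disappears for diagonal measurements. An empirical distribution on $\lceil\varepsilon^{-2}\rceil$ sampled basis states has expected prediction error at most $\varepsilon$ in every round. Use these distributions as experts in the algorithm of Peng and Rubinstein [PR23], restarting every $2^{O(n/\varepsilon^2)}$ rounds. This gives average regret $O(L\varepsilon)$ at long horizons with $\mathrm{poly}(n/\varepsilon)$ bits.

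**Remark 2.** It also disappears if the feedback is exact and always lies in $\{0,1\}$. Keep one $n$-qubit register, measure it with Kraus operators $\sqrt{E_t}$ and $\sqrt{I-E_t}$, and predict the outcome. After a mistake, reset the register to $I/2^n$. Its expected overlap with a unit vector in the support of $\rho$ grows by $2^{-n}\Pr[\text{mistake}]$ per round. Hence there are at most $2^n$ mistakes in expectation.

### 3.2 Regret analysis

A learner that holds copies of $\psi$ damages them when it measures $E_t$, because some amplitude moves to the fresh direction $\phi_t$. This resembles the degradation of a quantum reference frame [BRST06]. For an arbitrary encoding, we show that the memory can depend on the fresh directions only to a limited total extent, and that informative predictions require such dependence.

Fix the public random string, which is allowed by convexity of $\operatorname{osc}_t$. Append to the memory a classical bit, overwritten in each round, that equals $1$ with probability $y_t$. The resulting register $Q$ has dimension $N=2^{S+1}$. Set
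$$s=\ln N,\quad k=\lceil128s\rceil,\quad r=\lceil8sk\rceil,\quad h=2\sqrt{rs/M},\quad \zeta=2(hs+H_2(h)).$$
For large $C$, the hypotheses of Theorem 2 give $s\ge1$, $K\le r\le M/4$, $16k^2\le M$ and $h\le1/2$.

Round $t$ applies a channel $\Lambda^t_{E,p}$ to $Q$. Let $\rho_t(\psi)$ be the state of $Q$ after that round, given $\psi$. Define
$$\sigma_t(\psi,\phi,p)=\mathbb E\big[\Lambda^t_{E,p}\rho_{t-1}(\psi)\mid\psi,\phi,p\big],\qquad \sigma_t(\psi,p)=\mathbb E_\phi\,\sigma_t(\psi,\phi,p).$$
Then $\rho_t(\psi)=\mathbb E_p\sigma_t(\psi,p)$. We measure the dependence on the fresh direction by
$$\delta_t=\mathsf d\big(\sigma_t(\psi,\phi,p),\sigma_t(\psi,p)\big).$$
Write $\delta_t(p)$ for the same distance with $p$ fixed, so that $\mathbb E_p\delta_t(p)\le\delta_t$.

The first tool lets us simulate a round knowing only a subspace that contains $\psi$. Let $J:\mathbb R^q\to\mathbb R^{2M}$ be a uniform isometry and let $A$ be a projector on $\mathbb R^q$. To *plant $A$ along $J$* is to draw $E=JAJ^{\mathsf T}+E''$, where $E''$ is a uniform projector of rank $M-\operatorname{rank}A$ on $(\operatorname{ran}J)^\perp$.

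**Lemma 4.** *Let $q\le2r$, and let $a$ be a unit vector with $p=a^{\mathsf T}Aa\in\{1/K,\dots,(K-1)/K\}$. Plant $A$ along $J$ and put $\psi=Ja$. Then $(\psi,E)$ has the law of the hard instance given $p$, the vector $\phi$ is determined by $J$, and*
$$\mathsf d\Big(\mathbb E[\Lambda^t_{E,p}\mid J]\,\rho_{t-1}(\psi),\ \sigma_t(\psi,\phi,p)\Big)\le h.$$

The next two lemmas are the two halves of the argument.

**Lemma 5.** $\displaystyle\frac1T\sum_{t=1}^T\delta_t\le4\sqrt{s/T+2\zeta}+5/\sqrt N+h.$

**Lemma 6.** *There are numbers $\Psi_0,\dots,\Psi_T\in[0,1]$ such that, for every $t$,*
$$\operatorname{osc}_t\le\frac{2s}K+(K-1)\big(\Psi_t-\Psi_{t-1}+4\delta_t+5h\big).$$

All three lemmas are proved in Appendix A.

**Proof of Theorem 2.** Average Lemma 6 over $t$ and apply Lemma 5:
$$\frac1T\sum_t\operatorname{osc}_t\le\frac\varepsilon2+K\Big(\frac1T+16\sqrt{s/T+2\zeta}+\frac{20}{\sqrt N}+9h\Big).$$
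We have $r=O(S^2)$ and $K=O(S/\varepsilon)$. The hypotheses give
$$h=O(C^{-1/2}S^{-3}),\qquad \zeta=O(C^{-1/2}S^{-2}),\qquad s/T=O(C^{-1}S^{-2}).$$
Since $S\ge C$, the second term is $O(C^{-1/4}/\varepsilon)$. It is at most $\varepsilon/2$ for large $C$.

By Jensen's inequality and the Lipschitz condition,
$$\mathbb E\,\ell(y_t,p_t)\ge\mathbb E\,\ell(\mathbb E[y_t\mid p_t],p_t)\ge\mathbb E\,\ell(\mathbb Ey_t,p_t)-L\operatorname{osc}_t.$$
Averaging gives (1). ∎

**Proof of Theorem 1.** Let $S^*=\lfloor(M/C)^{1/9}\rfloor$. For small $c$, the hypothesis forces $S^*\ge\max\{S,C\}$. Pad the memory to $S^*$ qubits and take the corresponding $K$. Restart the learner every $T$ rounds, for $C(S^*)^3$ repetitions. Every repetition has the same expected loss, so Theorem 2 gives (1).

For the last claim, take $\varepsilon=10^{-3}$, so that $K\ge8000$. The true state has zero loss. The best constant has $L_1$ loss at least $\frac14-\frac1{2K}$ and $L_2$ loss $\frac1{12}-\frac1{6K}$. The Lipschitz constants are $1$ and $2$. ∎

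**Proof of Corollary 3.** Use Theorem 2 with $\varepsilon=10^{-3}$ and $M=2^{n-1}$. Divide time into windows of $CS^3$ rounds. Within one window, answer every request with a fixed dummy state. The result is a learner with advice, the advice being the memory at the start of the window. Its average $L_1$ error is therefore at least $0.24$. It agrees with the original algorithm until the first request, so the window contains a request with probability at least $0.24-0.2=1/25$. Sum over the windows. ∎

## 4 Learning with low-rank sketches

We complement Theorem 1 with an upper bound built from known tools. It combines the two-sided sketch of Gosset and Smolin [GS19] with the Frobenius-norm analysis of gradient descent in [CW20].

Let $[v]$ be the point of $[0,1]$ nearest to $v$. The extension $\ell_t(v)=\ell([v],b_t)+L|v-[v]|$ is convex and $L$-Lipschitz on $\mathbb R$.

**Algorithm 1** (sketched gradient descent).

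1. Set $w=\lceil\varepsilon^{-2}+\sqrt M/\varepsilon\rceil$, $\eta=\varepsilon/(LM)$ and $X_1=0\in\mathbb C^{w\times w}$.
2. Draw independent public random sign matrices $G,G'\in\{\pm w^{-1/2}\}^{w\times2^n}$. Write $\hat Z=GZG'^{\mathsf T}$.
3. In round $t$, compute $v_t=\operatorname{Re}\operatorname{Tr}\hat E_t^\dagger X_t$ and predict $[v_t]$.
4. Form $X_t-\eta\ell_t'(v_t)\hat E_t$. Clip all real and imaginary parts to $[-1/\varepsilon,1/\varepsilon]$. Round them without bias to adjacent multiples of $\eta L/w$ to obtain $X_{t+1}$.

**Proposition 7.** *Let $\varepsilon\in(0,1)$. For measurements of rank at most $M$, Algorithm 1 keeps $O((M\varepsilon^{-2}+\varepsilon^{-4})\log(2M/\varepsilon))$ bits and satisfies $\mathbb E\operatorname{Reg}_T\le L(7\varepsilon T+M/\varepsilon)$.*

The proof is in Appendix B. It uses only four-wise independence within each sign matrix, so a stored seed of $O(n+\log w)$ bits can replace the public randomness.

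## 5 Summary

At small constant average regret, online learning with rank-$M$ measurements needs between $\Omega(M^{1/9})$ and $O(M\log M)$ qubits of memory. Regret depends only logarithmically on the rank, but memory depends on it polynomially. In particular, no device with $\mathrm{poly}(n)$ total memory can learn general $n$-qubit states online.

We have not determined the optimal exponent, and we do not expect $1/9$ to be tight. Our hard measurements also have exponentially long descriptions. It would be useful to know which structured families of high rank admit small learners.

## A Analysis for Theorem 2

The proofs use the auxiliary Lemmas 8–11 of Section A.4, which do not depend on the learning problem.

### A.1 Proof of Lemma 4

The law of $(\psi,E)$ is orthogonally invariant and $\psi^{\mathsf T}E\psi=p$, so it is the law of the hard instance given $p$. Since $E\psi=JAa$, the isometry $J$ determines $\phi$.

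Choose an orthonormal eigenbasis of $A$ that begins with $Aa/\sqrt p$ and $(I-A)a/\sqrt{1-p}$. Reveal its images under $J$ one at a time. Knowing the first two images is equivalent to knowing $(\psi,\phi)$.

At a later step, condition on the revealed vectors and let $\mathcal U$ be their span. Let $\mathcal L$ be $\mathcal U^\perp\cap\operatorname{ran}E$ or $\mathcal U^\perp\cap\ker E$, according to the eigenvalue of the next basis vector. By invariance, $\mathcal L$ is a uniform subspace of $\mathcal U^\perp$, and the next image is uniform in $\mathcal L$. Moreover, $\mathcal L$ determines $E$ and has dimension at least $M-q\ge M/2$.

Let $Q$ be in the state $\Lambda^t_{E,p}\rho_{t-1}(\psi)$. By Lemma 8(a), each further image has conditional mutual information at most $2s/M$ with $Q$. The chain rule gives
$$I(J;Q\mid\psi,\phi)\le2qs/M\le h^2,$$
and (F3) completes the proof. ∎

### A.2 Proof of Lemma 5

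Write a uniform isometry on $\mathbb R^{2r}$ as $J=(V,W)$, with $r$ columns in each part. Let $x$ be uniform in $\{\pm r^{-1/2}\}^r$, with $x$, $J$ and $p$ independent. Define the potential
$$\Phi_t=I(x;Q\mid V)\quad\text{for the states }\rho_t(Vx).$$
It lies in $[0,s]$.

Plant along $J$ the projector
$$A_p=\begin{pmatrix}p&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&1-p\end{pmatrix}\otimes I_r .$$
For every $x$, the vector $a=(x,0)$ satisfies $a^{\mathsf T}A_pa=p$, and gives $\psi=Vx$ and $\phi=Wx$. The channel $\mathbb E[\Lambda^t_{E,p}\mid J,p]$ does not depend on $x$, so it cannot increase the information about $x$.

From now on, compute information quantities with $Q$ in the state $\sigma_t(Vx,Wx,p)$. Data processing, Lemma 4 and (F4) give
$$I(x;Q\mid V,W,p)\le\Phi_{t-1}+\zeta. \tag{2}$$

Let $\bar\sigma=\mathbb E[\sigma_t(Vx,Wx,p)\mid V,x,p]$. This averages $\phi$ over $(\operatorname{ran}V)^\perp$ rather than over $\psi^\perp$. We claim that
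$$\mathsf d\big(\bar\sigma,\sigma_t(Vx,p)\big)\le h. \tag{3}$$
Fix $x$ and $p$, extend $x$ to an orthonormal basis, and reveal its images under $V$, beginning with $\psi$. If the revealed vectors span $\mathcal U$, the next one is uniform in $\mathcal L=\mathcal U^\perp\cap\phi^\perp$. This is a uniform hyperplane of $\mathcal U^\perp$, of dimension at least $M$. It determines $\phi$ up to a sign that is independent of the next vector. Average over that sign and apply Lemma 8(a). Summing over the steps gives $I(V;Q\mid\psi)\le rs/M\le h^2$, and (F3) proves (3).

Averaging over $p$, which is independent of $(x,V)$, cannot increase the information about $x$. Hence (3) and (F4) give
$$I(x;Q\mid V,p)\ge\Phi_t-\zeta. \tag{4}$$
By (2) and (4),
$$\iota_t:=I(x;Q\mid V,W,p)-I(x;Q\mid V,p)\le\Phi_{t-1}-\Phi_t+2\zeta.$$

Given $(V,p)$, the matrix $W$ is a uniform isometry into a space of dimension $2M-r\ge16k^2$. Apply Lemma 11 for each $(V,p)$, take root mean squares, and use (3). This yields
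$$\delta_t\le4\sqrt{\iota_t}+5/\sqrt N+h.$$
Since $\sum_t\iota_t\le s+2\zeta T$, the Cauchy–Schwarz inequality finishes the proof. ∎

### A.3 Proof of Lemma 6

Let $J$ be a uniform isometry with $2K$ columns $g_{i,c}$, where $i\in\{1,\dots,K\}$ and $c\in\{0,1\}$. Call $\{g_{i,0},g_{i,1}\}$ *block $i$*. For uniform $x\in\{0,1\}^K$, define
$$\psi_x=\frac1{\sqrt K}\sum_ig_{i,x_i},\qquad \tau_{t,c}=\mathbb E[\rho_t(\psi_x)\mid J,\ x_1=c],\qquad \Psi_t=\mathbb E\,F(\tau_{t,0},\tau_{t,1}).$$
Note that $\tau_{t,0}$ does not depend on $g_{1,1}$, and $\tau_{t,1}$ does not depend on $g_{1,0}$.

For $Q$ in the state $\rho_t(\psi_x)$, symmetry of the blocks and (F3) give $I(x_1;Q\mid J)\le s/K$. The triangle inequality and (F3) then give $\mathsf d(\tau_{t,0},\tau_{t,1})^2\le4s/K$, that is,
$$1-\Psi_t\le2s/K. \tag{5}$$

Fix $t$ and write $\tau_c=\tau_{t-1,c}$. Let $X=\sqrt{\tau_0}\,U\sqrt{\tau_1}$ be the maximizer in (F2), which is a function of $J$. Let $0\le Y_E\le I$ be the measurement operator on $Q$ for the event that the bit appended in round $t$ equals $1$. It does not depend on the feedback, because the prediction is made first.

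For $1\le j\le K-1$, consider two plantings along $J$.

- In planting $(j,+)$, blocks $1,\dots,j$ lie in $\operatorname{ran}E$.
- In planting $(j,-)$, blocks $2,\dots,j+1$ lie in $\operatorname{ran}E$.

All other blocks lie in $\ker E$. In both plantings, $\psi_x^{\mathsf T}E\psi_x=j/K$ for every $x$. Put
$$m_j=\mathbb E[y_t\mid p_t=j/K],\qquad \kappa_j^\pm=\mathbb E_{(j,\pm)}\operatorname{Re}\operatorname{Tr}(Y_EX).$$

**Step 1: $\kappa_j^\pm$ is close to $m_j$.** By Lemma 4, $\mathbb E_{(j,\pm)}\operatorname{Tr}Y_E\tau_c=m_j$ for both values of $c$. By (F2), the matrix $\tau_0+\tau_1-X-X^\dagger$ is positive semidefinite with trace $2-2F(\tau_0,\tau_1)$. Pairing it with $Y_E$ and using (5) gives
$$0\le m_j-\kappa_j^\pm\le2s/K. \tag{6}$$

**Step 2: $\kappa_j^-$ is close to $\kappa_{j+1}^+$.** These plantings differ only in block 1. Move its two columns from the kernel to the range one at a time.

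By invariance, each planting can be generated by drawing $E$ first and then the columns in any order. Each column is uniform in the range or kernel, subject to being orthogonal to the earlier ones. Moving one column therefore leaves the joint law of $E$ and the other columns unchanged.

To move $g_{1,1}$, condition on the other columns, with span $\mathcal U$, and write
$$\operatorname{Tr}(Y_EX)=\operatorname{Tr}\big[(Y_E\sqrt{\tau_0})\,(U\sqrt{\tau_1})\big].$$
The first factor does not depend on $g_{1,1}$, and the second does not depend on $E$. Both have Frobenius norm at most one. Before and after the move, $g_{1,1}$ is uniform, given $E$, in one of $\mathcal U^\perp\cap\ker E$ and $\mathcal U^\perp\cap\operatorname{ran}E$. Each is a uniform subspace of $\mathcal U^\perp$ of dimension at least $M/2$.

By Lemma 8(b) and Cauchy–Schwarz, both expectations are within $\sqrt{2/M}$ of the value obtained when $g_{1,1}$ is uniform in $\mathcal U^\perp$ independently of $E$. To move $g_{1,0}$, argue in the same way with $\operatorname{Tr}[(\sqrt{\tau_1}Y_E)(\sqrt{\tau_0}U)]$. Thus, for $j\le K-2$,
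$$|\kappa_j^--\kappa_{j+1}^+|\le4\sqrt{2/M}\le h. \tag{7}$$

**Step 3: a gap between $\kappa_j^+$ and $\kappa_j^-$ increases the fidelity.** Fix $p=j/K$ and one of the two signs. Let $\mathcal N=\mathbb E_{(j,\pm)}[\Lambda^t_{E,p}\mid J]$, and let $\mathcal N_0,\mathcal N_1$ be its completely positive parts for the two values of the appended bit. Put
$$\xi_c=\mathbb E[\sigma_t(\psi_x,p)\mid J,\ x_1=c]=\xi_c^0\oplus\xi_c^1,\qquad f_y=\mathbb E\,F(\xi_0^y,\xi_1^y),$$
where the direct sum is over that bit. The numbers $f_0$ and $f_1$ do not depend on the sign.

Lemma 4, the definition of $\delta_t(p)$ and joint convexity give
$$\mathsf d(\mathcal N\tau_c,\xi_c)\le e:=h+\delta_t(p).$$
Apply $\mathcal N_y$ to each block of the matrix in (F2). Complete positivity, (F2) and (F1) show that
$$\mathbb E\operatorname{Re}\operatorname{Tr}\mathcal N_y(X)\le\mathbb E\,F(\mathcal N_y\tau_0,\mathcal N_y\tau_1)\le f_y+2e\qquad(y=0,1).$$
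The two left sides sum to $\Psi_{t-1}$, and the one with $y=1$ equals $\kappa_j^\pm$. So both $\kappa_j^+$ and $\kappa_j^-$ lie in the interval $[\Psi_{t-1}-f_0-2e,\ f_1+2e]$. Therefore
$$|\kappa_j^+-\kappa_j^-|\le\mathbb E\,F(\xi_0,\xi_1)-\Psi_{t-1}+4h+4\delta_t(p).$$
The average of $\xi_c$ over $j$ is $\tau_{t,c}$. Joint concavity of $F$ now gives
$$\sum_{j=1}^{K-1}|\kappa_j^+-\kappa_j^-|\le(K-1)(\Psi_t-\Psi_{t-1}+4h+4\delta_t). \tag{8}$$

Finally, connect any two values $\kappa_j^-$ along the chain $\kappa_1^-,\kappa_2^+,\kappa_2^-,\kappa_3^+,\dots$. Equations (7) and (8) bound the total length of the chain, and (6) transfers the bound to the $m_j$. ∎

### A.4 Auxiliary lemmas

Throughout, states act on $\mathbb C^N$ and $s=\ln N\ge1$. The first lemma is an elementary relative of the subspace sampling theorem of Klartag and Regev [KR11].

**Lemma 8.** *Let $\mathcal L$ be a uniform $l$-dimensional subspace of a Euclidean space, and let $g$ be a uniform unit vector in $\mathcal L$.*

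*(a) If $\alpha$ is a state depending on $\mathcal L$, then $\chi(\mathbb E[\alpha\mid g])\le s/l$.*

*(b) If $f$ takes values in the unit ball of a Hilbert space, then $\mathbb E\|\mathbb E[f(g)\mid\mathcal L]-\mathbb Ef(g)\|^2\le1/l$.*

**Proof.** Generate $\mathcal L$ as the span of independent uniform unit vectors $g_1,\dots,g_l$. Each pair $(\mathcal L,g_i)$ has the law of $(\mathcal L,g)$. Part (a) follows from (F3). For (b), $\mathbb E[f(g)\mid\mathcal L]$ is a conditional expectation of $\frac1l\sum_if(g_i)$, whose variance is at most $1/l$. ∎

For a function $\alpha$ on the unit sphere of $\mathbb R^m$, let $(\mathcal P_\theta\alpha)(\phi)$ be its average over the unit vectors that have inner product $\theta$ with $\phi$. We regard functions on the sphere as random variables under the uniform measure. The operator $\mathcal P_\theta$ preserves their means.

**Lemma 9.** *If $\alpha\ge0$ is bounded, $m\ge16k^2$ and $\theta^2\le1/(2k)$, then $\mathsf d(\mathcal P_\theta\alpha,\mathbb E\alpha)^2\le4\chi(\alpha)/k$.*

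**Proof.** Let $g_1,\dots,g_k$ be independent uniform unit vectors with Gram matrix $G$. Since $\mathbb E\|G-I\|_2^2\le k^2/m$, the event $\|G-I\|_2\le1/2$ fails with probability $\pi\le1/4$.

On this event, the shortest vector that has inner product $\theta$ with every $g_i$ has squared norm $\theta^2\mathbf 1^{\mathsf T}G^{-1}\mathbf 1\le2k\theta^2\le1$. In that case choose $\phi$ uniformly among the unit vectors with these inner products. Otherwise choose $\phi$ uniformly and independently. By invariance, $\phi$ is uniform and the event is independent of each single $g_i$. Hence
$$\mathbb E[\alpha(\phi)\mid g_i]=\beta(g_i),\qquad\beta:=(1-\pi)\mathcal P_\theta\alpha+\pi\,\mathbb E\alpha.$$
By (F3), $\mathsf d(\beta,\mathbb E\alpha)^2\le\chi(\alpha)/k$. By convexity, $\mathsf d(\mathcal P_\theta\alpha,\beta)\le\frac12\mathsf d(\mathcal P_\theta\alpha,\mathbb E\alpha)$. The triangle inequality completes the proof. ∎

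The next lemma is a form of the known comparison between relative entropy and Hellinger distance; see [FO24].

**Lemma 10.** *Every random state $\alpha$ satisfies $\chi(\alpha)\le8s\,(\mathsf d(\alpha,\mathbb E\alpha)^2+2/N)$.*

**Proof.** Let $\beta=(1-1/N)\mathbb E\alpha+I/N^2$. Then $\chi(\alpha)\le\mathbb ED(\alpha\|\beta)$, and convexity gives $B(\alpha,\beta)^2\le B(\alpha,\mathbb E\alpha)^2+2/N$.

Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $\alpha$ and $\beta$, and let $w_{ij}$ be the squared overlaps of their eigenvectors. We have $\lambda_i/\mu_j\le N^2$. The scalar inequality $v\ln v-v+1\le(2+\max\{0,\ln v\})(\sqrt v-1)^2$ gives
$$D(\alpha\|\beta)=\sum_{i,j}w_{ij}\Big(\lambda_i\ln\frac{\lambda_i}{\mu_j}-\lambda_i+\mu_j\Big)\le(2+2s)\|\sqrt\alpha-\sqrt\beta\|_2^2\le8s\,B(\alpha,\beta)^2.$$
Take expectations. ∎

The last lemma says that if a small register depends on $Wx$ given $x$, then revealing $W$ makes the register more informative about $x$.

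**Lemma 11.** *Let $k=\lceil128s\rceil$, $r=\lceil8sk\rceil$ and $m\ge16k^2$. Let $x$ be uniform in $\{\pm r^{-1/2}\}^r$, and let $W:\mathbb R^r\to\mathbb R^m$ be an independent uniform isometry. Suppose $Q$ is in a state $\sigma(x,Wx)$. Put*
$$\delta=\mathsf d\big(\sigma(x,Wx),\mathbb E_W\sigma(x,Wx)\big),\qquad\iota=I(x;Q\mid W)-I(x;Q).$$
*Then $\delta\le4\sqrt\iota+5/\sqrt N$.*

**Proof.** Let $\omega^W=\bigoplus_z2^{-r}\sigma(z,Wz)$, where $z$ ranges over the same cube as $x$. Apply (F5) with reference state $\mathbb E\omega^W$ and the channel that discards $z$. The expected decrease in relative entropy is $I(W;xQ)-I(W;Q)=\iota$.

Measure the recovered copy of $z$, which does not increase $B$. We obtain completely positive maps $\mathcal R_z$, independent of $W$, whose sum preserves trace and which satisfy
$$\sum_z\mathbb E_W\,B\big(2^{-r}\sigma(z,Wz),\ \mathbb E_x\mathcal R_z\sigma(x,Wx)\big)^2\le\iota. \tag{9}$$

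Define $\alpha_{x,z}(\phi)=\mathcal R_z\sigma(x,\phi)$, and set
$$\Omega(\phi)=\bigoplus_z2^{-r}\sigma(z,\phi),\qquad\Omega'(\phi)=\bigoplus_z\mathbb E_x(\mathcal P_{x\cdot z}\,\alpha_{x,z})(\phi).$$
In the term of (9) indexed by $z$, average over $W$ conditionally on $Wz=\phi$. Under this conditioning, $Wx$ is uniform among the unit vectors that have inner product $x\cdot z$ with $\phi$. Joint convexity gives $\mathsf d(\Omega,\Omega')\le\sqrt\iota$, and then also $B(\mathbb E\Omega,\mathbb E\Omega')\le\sqrt\iota$. Since $\delta=\mathsf d(\Omega,\mathbb E\Omega)$, the triangle inequality and convexity yield
$$\delta\le2\sqrt\iota+\Gamma,\qquad\Gamma^2=\mathbb E_x\sum_z\mathsf d\big(\mathcal P_{x\cdot z}\,\alpha_{x,z},\ \mathbb E_\phi\alpha_{x,z}\big)^2. \tag{10}$$
Here each inner distance averages over $\phi$ only.

First consider the pairs with $(x\cdot z)^2>1/(2k)$. For each $z$, Hoeffding's inequality bounds their probability by $2e^{-r/(4k)}\le2/N^2$. Each corresponding term is at most $2\operatorname{Tr}\mathcal R_z(I)$, and $\sum_z\operatorname{Tr}\mathcal R_z(I)=N$. These pairs contribute at most $4/N$ to $\Gamma^2$.

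For the remaining pairs, apply Lemma 9. By (F3), $\sum_z\chi(\alpha_{x,z})\le\chi(\sigma(x,\cdot))$. Lemma 10 then gives
$$\Gamma^2\le\frac4N+\frac4k\,\mathbb E_x\chi(\sigma(x,\cdot))\le\frac4N+\frac{32s}k\Big(\delta^2+\frac2N\Big)\le\frac{\delta^2}4+\frac9{2N}.$$
Substituting in (10) gives $\delta\le2\sqrt\iota+\delta/2+3/\sqrt{2N}$, which proves the lemma. ∎

## B Analysis for Algorithm 1

**Proof of Proposition 7.** Let $\rho$ be a best state in hindsight. It is independent of $G$ and $G'$ because the adversary is oblivious. Put $P=G^{\mathsf T}G-I$ and $P'=G'^{\mathsf T}G'-I$. For every matrix $Z$,
$$\mathbb E\|\hat Z\|_2^2=\|Z\|_2^2,\qquad\mathbb E|\operatorname{Tr}PZ|^2=\frac1w\sum_{i<j}|Z_{ij}+Z_{ji}|^2\le\frac2w\|Z\|_2^2,$$
and the second bound also holds for $P'$. Applying it to each entry of $E_tP\rho$ gives $\mathbb E\|E_tP\rho\|_2^2\le2M/w$. Now
$$\operatorname{Tr}\hat E_t^\dagger\hat\rho-\operatorname{Tr}E_t\rho=\operatorname{Tr}E_tP\rho+\operatorname{Tr}E_t\rho P'+\operatorname{Tr}E_tP\rho P'.$$
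Hence $v_t^*=\operatorname{Re}\operatorname{Tr}\hat E_t^\dagger\hat\rho$ satisfies
$$\mathbb E|v_t^*-\operatorname{Tr}E_t\rho|\le2\sqrt{2/w}+2\sqrt M/w\le5\varepsilon. \tag{11}$$

The event $\|\hat\rho\|_2>1/\varepsilon$ has probability at most $\varepsilon^2$ and contributes at most $\varepsilon^2LT$ to the expected regret. Outside this event, clipping does not increase the distance to $\hat\rho$. Rounding adds at most $\eta^2L^2$ to the expected squared distance. So, in expectation over the rounding,
$$\|X_{t+1}-\hat\rho\|_2^2\le\|X_t-\hat\rho\|_2^2-2\eta\big(\ell_t(v_t)-\ell_t(v_t^*)\big)+\eta^2L^2(\|\hat E_t\|_2^2+1).$$
Sum over $t$, take expectations, and use (11) together with $\ell([v_t],b_t)\le\ell_t(v_t)$:
$$\mathbb E\operatorname{Reg}_T\le\frac1{2\eta}+\frac{\eta L^2(M+1)T}2+5\varepsilon LT+\varepsilon^2LT\le L(7\varepsilon T+M/\varepsilon).$$
The memory holds $2w^2$ integers of magnitude $O(Mw/\varepsilon^2)$, which gives the stated number of bits. ∎
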